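# Simulating Parity Reasoning on a Family of Scopes: Short Linear Combinations Are Optimal up to a Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit propagation can be made as strong as Gauss-Jordan elimination by adding "alias" variables for linear combinations of the original variables. One such encoding serves all xor-constraint conjunctions whose scopes come from a given family. This paper asks whether, on some family, a different encoding does much better. For families closed under subsets the answer is no. If a CNF formula of size $s$, with arbitrary auxiliary variables, lets unit propagation refute every unsatisfiable conjunction over the family, then aliases for combinations of length polylogarithmic in $s$ give complete propagation. We also determine the required length, up to a polynomial, from the structure of the family. The proof yields a $2^{\Omega(n^{1/40})}$ lower bound for arc-consistent encodings of certain planar instances with ternary xor-constraints and at most two occurrences of each of their $n$ variables.

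## 1 Introduction

Parity (xor) constraints are easy for linear algebra but can be very hard for clause learning SAT solvers. One remedy is to extend the instance so that unit propagation finds the literals that Gauss-Jordan elimination would find. Laitinen, Junttila and Niemelä [1] do this with *propagation tables*, which name linear combinations by alias variables and connect the aliases by ternary xor-constraints. They show that polynomially many constraints suffice for instances of bounded treewidth. For other instances they propose to limit the length of the combinations, possibly losing completeness.

Some loss is unavoidable. Encodings with complete propagation give monotone circuits [4], and Gwynne and Kullmann [3] used this to prove a superpolynomial worst-case bound. Exponential monotone bounds are now known for xor-satisfiability [5,6] and for odd factors in complete bipartite graphs [7]. These results exhibit particular hard systems. They do not say whether, on a given structure where short aliases fail, another encoding could succeed. Treewidth does not settle this either, since binary xor-constraints have small encodings at any treewidth [2].

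We study this question for encodings that share a feature of propagation tables: they depend only on which sets of variables may be constrained, and the instance is supplied by unit constraints on the aliases. We show that on *every* family of scopes closed under subsets, a table of short linear combinations is within a quasi-polynomial of the best such CNF encoding.

The proof has two parts. First, we show that when short combinations fail, the family contains either a large scope or the vertex constraints of a graph of large treewidth. Second, we prove that the vertex constraints of every such graph, with their parities left open, need large monotone circuits. The main case is the planar grid. This second part also applies to single instances, and gives a converse to the treewidth theorem of [1].

The closest classifications that we know concern other settings. Cavalar and Oliveira [8] classify monotone complexity by the constraint language, with unrestricted scopes. De Colnet and Mengel [9] prove treewidth lower bounds for Tseitin formulas on all bounded-degree graphs, for DNNF and regular resolution. Grohe [10] classifies bounded-arity constraint satisfaction by structure, over unbounded domains and under a complexity assumption; our use of grid minors follows that line of work. Our bounds are unconditional and allow arbitrary auxiliary variables. Their exponents are small, and we do not improve the best worst-case exponents. All proofs are collected in Section 7.

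## 2 Preliminaries

*Xor-constraints.* We write truth values as $0$ and $1$. For a non-empty set $Y$ of variables, the xor-constraint $Y\equiv p$ says that the variables in $Y$ sum to $p$ modulo two. The set $Y$ is its *scope*, and $X\oplus Y$ denotes symmetric difference. Unit propagation assigns the last unassigned variable of a constraint, and reports a conflict if a constraint is violated. The *constraint graph* joins each constraint to its variables. The *primal graph* joins two variables if they share a constraint.

*Encodings.* Let $\phi$ be a satisfiable xor-constraint conjunction. *Assumptions* are literals over its variables. Following [1], an xor-constraint conjunction $\psi$ is a *GE-simulation formula* for $\phi$ if:

1. every model of $\phi$ extends to a model of $\psi$, and
2. under any assumptions, unit propagation on $\phi\wedge\psi$ derives a conflict if the assumptions are inconsistent with $\phi$, and otherwise derives every implied literal over the variables of $\phi$.

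Our lower bounds hold for a weaker notion. A *refutation encoding* of $\phi$ is a CNF formula whose models project exactly to those of $\phi$, and on which unit propagation derives a conflict from all inconsistent assumptions. Its *size* is its number of literal occurrences plus its number of variables, including those of $\phi$. Every arc-consistent CNF representation is a refutation encoding. A GE-simulation formula $\psi$ gives one of size linear in $\phi\wedge\psi$, by splitting long constraints into chains of ternary ones.

*Graphs.* Graphs are finite and simple, and $\operatorname{tw}(G)$ is the treewidth of $G$. For a vertex set $U$, the set of edges with exactly one end in $U$ is $\delta(U)$. We write $\delta(v)$ for $\delta(\{v\})$.

## 3 Short Linear Combinations and Tseitin Width

A *scope family* $\Delta$ on $n\ge2$ variables is a family of non-empty sets of variables that contains all singletons and is closed under non-empty subsets. We write $r$ for the largest size of a member. Any instance generates such a family from its scopes.

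Give each non-empty set $Y$ of variables an alias $a_Y$, with $a_{\{x\}}=x$, and let
$$\phi_\Delta=\bigwedge_{Y\in\Delta,\ |Y|\ge2}(a_Y\oplus Y\equiv0).$$
We regard all $a_Y$ with $Y\in\Delta$ as variables of $\phi_\Delta$. A set of assumptions is then the same thing as an xor-constraint conjunction with scopes in $\Delta$. Let $s(\Delta)$ be the least size of a refutation encoding of $\phi_\Delta$.

The *table of length $k$* consists of the constraints
$$a_X\oplus a_Y\oplus a_{X\oplus Y}\equiv0$$
in which all three sets are non-empty and have at most $k$ variables. Apart from the constraints defining the aliases, this is the ptable translation of [1] applied to all variables at once. It has $n^{O(k)}$ constraints, and propagation on it is Gaussian elimination of width $k$ in the sense of [11]. Let $k(\Delta)$ be the least $k\ge r$ for which the table is a GE-simulation formula for $\phi_\Delta$.

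A graph without isolated vertices *fits* $\Delta$ if its edges can be identified with distinct variables so that $\delta(v)\in\Delta$ for every vertex $v$. The *Tseitin width* $\omega(\Delta)$ is the maximum of $r$ and the treewidths of all graphs that fit $\Delta$.

**Example 1.** Let $\Delta$ contain all sets of one or two variables, and all triples containing one fixed variable. The primal graph is complete, so the treewidth bound of [1] is exponential. A fitting graph has at most two vertices of degree three, and hence no $K_4$ minor. Thus $\omega(\Delta)=3$.

Tseitin width looks only at instances in which each variable occurs twice. Nevertheless, it controls the length needed for all instances over $\Delta$:

**Theorem 1.** *There are constants $c,C>0$ such that every scope family satisfies*
$$c\,\omega(\Delta)^c\le k(\Delta)\le C\,\omega(\Delta)^C.$$

The upper bound needs more than the grid minor theorem. A large wall in a constraint graph may branch only at variables, and then it describes only binary constraints. We use linear independence to move the branching to the constraints.

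## 4 Grids and Monotone Circuits

A *refuter* for a graph $G$ is a monotone circuit with binary AND and OR gates. It has one input for each equation $e\equiv p$ and each equation $\delta(v)\equiv p$, where the edges $e$ are the variables. It outputs $1$ exactly when the equations whose inputs are $1$ are inconsistent. We count inputs as gates.

**Theorem 2.** *Every refuter for the $N\times N$ grid has $2^{\Omega(N^{1/20})}$ gates.*

We place an unsatisfiable Tseitin instance in the grid, choosing each of its pieces at random among many parallel lanes. This resembles lifting with an index gadget [5]. In the plane, however, crossing lanes share variables, and the place where parity passes from one lane to another depends on both choices. We handle these dependencies with a switching lemma that turns each gate into a shallow decision tree.

## 5 Optimality of Propagation Tables

For a graph $G$, let
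$$\phi_G=\bigwedge_{v\in V(G)}(z_v\oplus\delta(v)\equiv0),$$
where the $z_v$ are distinct new variables. Refuters pass to minors, so Theorem 2 extends to every graph:

**Theorem 3.** *There is a constant $c>0$ such that, for every graph $G$, every refutation encoding of $\phi_G$ has size $2^{\Omega(\operatorname{tw}(G)^c)}$.*

For graphs of bounded degree, [1] gives the upper bound $2^{O(\operatorname{tw}(G))}|V(G)|$. Its exponent is therefore optimal up to a fixed power on each of these instances.

**Example 2.** Let $G$ be the $N\times N$ grid. Split each constraint of $\phi_G$ into a chain of ternary ones, following the cyclic order of its variables in the plane. The result has a planar constraint graph and $n=\Theta(N^2)$ variables, each occurring at most twice. Any refutation encoding of it is also one of $\phi_G$. By Theorem 2 and Lemma 7 below, its size is $2^{\Omega(n^{1/40})}$.

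Combining the two parts answers our question:

**Theorem 4.** *There is a constant $c>0$ such that every scope family $\Delta$ on $n$ variables satisfies*
$$2^{c\,k(\Delta)^c}\le s(\Delta)\le n^{O(k(\Delta))}.$$
*In particular, if $\phi_\Delta$ has a refutation encoding of size $s$, then a table of length $O((\log s)^{1/c})$ is a GE-simulation formula for $\phi_\Delta$, and its size is quasi-polynomial in $s$.*

Theorem 4 concerns encodings of the whole family. A single instance can be much easier than the family it generates: if it has a unique model, for example, unit clauses encode it.

## 6 Conclusions

On every scope family, aliases for short linear combinations match arbitrary CNF encodings up to a quasi-polynomial, and the required length is polynomially related to Tseitin width. Two questions remain open here. The first is whether $s(\Delta)\ge2^{\Omega(k(\Delta))}$ holds for bounded scope size. The second is whether GE-simulation formulas are also nearly optimal for every single instance.

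## References

1. Laitinen, T., Junttila, T., Niemelä, I.: Simulating parity reasoning. LPAR-19 (2013). Extended version: arXiv:1311.4289
2. Laitinen, T., Junttila, T., Niemelä, I.: Classifying and propagating parity constraints. CP (2012)
3. Gwynne, M., Kullmann, O.: On SAT representations of XOR constraints. arXiv:1309.3060 (2013)
4. Bessiere, C., Katsirelos, G., Narodytska, N., Walsh, T.: Circuit complexity and decompositions of global constraints. IJCAI (2009)
5. Garg, A., Göös, M., Kamath, P., Sokolov, D.: Monotone circuit lower bounds from resolution. Theory of Computing 16 (2020)
6. Göös, M., Kamath, P., Robere, R., Sokolov, D.: Adventures in monotone complexity and TFNP. ITCS (2019)
7. Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105 (2025)
8. Cavalar, B., Oliveira, I.: Constant-depth circuits vs. monotone circuits. CCC (2023)
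9. de Colnet, A., Mengel, S.: Characterizing Tseitin-formulas with short regular resolution refutations. arXiv:2103.09609 (2021)
10. Grohe, M.: The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54 (2007)
11. Ben-Sasson, E., Impagliazzo, R.: Random CNF's are hard for the polynomial calculus. Computational Complexity 19 (2010)
12. Chekuri, C., Chuzhoy, J.: Polynomial bounds for the grid-minor theorem. J. ACM 63 (2016)
13. Kawarabayashi, K., Thomas, R., Wollan, P.: A new proof of the flat wall theorem. J. Combin. Theory B 129 (2018). arXiv:1207.6927
14. Robertson, N., Seymour, P.: Graph minors XIII. The disjoint paths problem. J. Combin. Theory B 63 (1995)
15. Marx, D.: Parameterized graph separation problems. Theoret. Comput. Sci. 351 (2006)
16. Grohe, M., Kawarabayashi, K., Marx, D., Wollan, P.: Finding topological subgraphs is fixed-parameter tractable. STOC (2011)
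17. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. FOCS (2017)
18. Håstad, J.: Almost optimal lower bounds for small depth circuits. STOC (1986)
19. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. J. Comput. Syst. Sci. 74 (2008)

## 7 Proofs

### 7.1 Facts on Graphs

A *fan* from a vertex $u$ to a set $T\not\ni u$ consists of three paths from $u$ to $T$ that pairwise share only $u$. By Menger's theorem, it exists exactly when $u$ stays connected to $T$ after deleting any set of at most two other vertices.

A *$\rho$-wall* is a subdivision of the standard brick wall with $\rho$ horizontal and $\rho$ vertical paths [13]. Its treewidth is at least $\rho$, and before subdivision it has $2\rho^2-2$ vertices. For a subgraph $W$, a *$W$-path* is a path that meets $W$ exactly in its two ends.

**Fact 1** [12]. There is a constant $\gamma>0$ such that every graph of treewidth $w$ has an $N\times N$ grid minor, and an $N$-wall as a subgraph, with $N=\Omega(w^\gamma)$.

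**Fact 2** [13, Theorem 1.5]. There is a polynomial $R$ with the following property. If $G$ contains an $R(t,\rho)$-wall and has no $K_t$ minor, then $G-Z$ contains a flat $\rho$-wall $W$ for some set $Z$ of $O(t^{24})$ vertices.

We use only the following consequence of flatness. Add to $W$ all $W$-paths of $G-Z$ that have an end off the outer cycle. The resulting graph has no two disjoint paths joining the two pairs of opposite corners of $W$.

**Fact 3** [14, Section 5]. Fix the branch sets of a $K_t$ minor in $G$. Call a vertex set $A$ *free* if no separation $(G_1,G_2)$ of order less than $|A|$ has $A\subseteq V(G_1)$ and a branch set disjoint from $G_1$. Suppose $A$ is free, $|A|$ is even and $t\ge3|A|/2$. Then for every partition of $A$ into non-empty sets $A_i$, there are disjoint connected subgraphs that meet $A$ exactly in the sets $A_i$.

Finally, suppose a graph has $g$ disjoint connected *rows* and $g$ disjoint connected *columns*, and every row meets every column. A $g\times g$ grid minor provides these. Deleting fewer than $g$ edges leaves some row and some column intact. All intact rows and columns then lie in one component, the *giant*. Deleting further edges, still fewer than $g$ in total, can only shrink the giant.

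### 7.2 Proof of Theorem 1

A *minimal dependency* is a minimal non-empty family $D\subseteq\Delta$ whose members sum to $\emptyset$. We call its members constraints and write $B(D)$ for its constraint graph. Every variable has even degree in $B(D)$.

**Lemma 1.** *If $\beta\ge1$ and $\operatorname{tw}(B(D))<\beta$ for every minimal dependency $D$, then $k(\Delta)\le r\beta$.*

*Proof.* Suppose consistent assumptions imply a value of an unassumed alias $a_{Y_0}$. Then $Y_0$ is a sum of assumed scopes. A minimal such sum, together with $Y_0$, is a minimal dependency $D$.

Take a tree decomposition of $B(D)$ with bags of size at most $\beta$, rooted at a bag containing $Y_0$. Assign every other constraint to the highest node containing it. Sum these constraints from the leaves upwards. At each node, add one at a time the totals of its children and the constraints assigned to it.

Consider a variable such that neither it nor any of its constraints is in the current bag. The variable and its constraints then occur in a single component of the tree minus the current node. The current partial sum includes all of these constraints or none, so the variable cancels. Every partial sum therefore has at most $r\beta$ variables.

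Partial sums are non-empty by minimality of $D$. Hence each addition is a propagation step in the table of length $r\beta$, and the last one assigns $a_{Y_0}$. For inconsistent assumptions, apply this argument to a maximal consistent subset. It derives the negation of another assumption. ∎

Fix a minimal dependency $D$ and let $B=B(D)$. The next lemma finds a constraint at which three paths can branch.

**Lemma 2.** *Let $Z,T\subseteq V(B)$ be disjoint. Let $K\subseteq B-Z$ be a subdivision of a simple graph whose original vertices all lie in $T$. If $|E(K)|-|V(K)|>r|Z|+1$, then some constraint on $K$ lies in $T$ or has a fan to $T$ in $B-Z$.*

*Proof.* Let $X$ consist of $T$ and the vertices that have a fan to $T$ in $B-Z$.

Every component $P$ of $B-Z-X$ has at most two neighbours in $X$. Otherwise a spanning tree of $P$ gives a vertex $u\in P$ with a fan to $X$. After deleting any two other vertices, one path of this fan survives, and its end is still connected to $T$. Thus $u\in X$, a contradiction.

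Suppose that $X'=X\cap V(K)$ contains only variables. It divides $K$ into $|X'|+|E(K)|-|V(K)|$ paths with distinct pairs of ends. The interior of each path contains a constraint. It lies in a component $P$ whose only neighbours in $X$ are the two ends, so these components are distinct.

Let $Z'$ consist of the variables that lie in $Z$ or in a constraint of $Z$. Then $|Z'|\le r|Z|$. For each of the components $P$ above, let $Y_P$ be the sum of its constraints. A variable in $P\setminus Z'$ has all its constraints in $P$, so it cancels. Thus $Y_P\subseteq X'\cup Z'$.

By minimality of $D$, every proper subfamily of the vectors $Y_P$ is linearly independent. There are therefore at most $|X'|+r|Z|+1$ of them, contradicting the hypothesis. ∎

Call a subgraph of $B$ *thin* if all its variables have degree at most two. We find a thin subgraph of large treewidth in two cases. The first uses the branching argument for important separators [15], and links copies of vertices through a clique minor in the manner of [16].

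**Lemma 3.** *There is a polynomial $t=t(r,g)$ such that, if $B$ has a $K_t$ minor, then $B$ has a thin subgraph of treewidth at least $g$.*

*Proof.* Let $\Gamma$ be the unsubdivided $(3g+2)$-wall, let $h=|V(\Gamma)|$, and put $t=10r(3h+3)^3$. Form $B^+\supseteq B$ by replacing each constraint with three copies having the same neighbours. Keep the branch sets of the minor in $B$.

We will find $h$ constraints whose $3h$ copies form a free set in $B^+$. The empty set is free. Suppose that $A$ is free and consists of all copies of fewer than $h$ constraints, and put $a=|A|$. We show how to add one more constraint.

*Step 1: a small set that nearly contains the relevant separators.* For $P\subseteq V(B^+)$, let $N(P)$ consist of the vertices outside $P$ that lie in $A$ or have a neighbour in $P$. The function $|N(\cdot)|$ is submodular. Call $P$ *light* if $|N(P)|\le a+2$ and $P$ contains no branch set.

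If $P$ is light, a branch set avoiding $N(P)$ also avoids $P$. Freeness therefore gives $|N(P)|\ge a$. Moreover, the union of two light sets contains no branch set. Indeed, some branch set avoids both sets and their boundaries, and it is adjacent to all other branch sets.

For a subset $P_0$ of a light set, choose a light superset $\overline{P_0}$ with the smallest boundary, and maximal subject to this. Call such sets *tight*. Every light proper superset of a tight set has a strictly larger boundary.

If $Q\supseteq P_0$ is tight, then $\overline{P_0}\subseteq Q$. To see this, note that $|N(\overline{P_0}\cap Q)|\ge|N(\overline{P_0})|$ by the choice of $\overline{P_0}$. Submodularity gives $|N(\overline{P_0}\cup Q)|\le|N(Q)|$, so the union is light and equals $Q$.

Start a list with $\overline\emptyset$. For every listed $P$ and every $v\in N(P)$, list $\overline{P\cup\{v\}}$ if it is defined. Each step increases the boundary size, so the process has depth at most two. Let $Z$ be the union of $A$ and all listed boundaries. Then $|Z|\le(a+3)^3$.

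For any tight $Q$, take a maximal listed $P\subseteq Q$. No $v\in N(P)$ lies in $Q$, since otherwise $\overline{P\cup\{v\}}\subseteq Q$. Hence $N(P)\subseteq N(Q)$, and
$$|N(Q)\cap Z|\ge a.\tag{1}$$

*Step 2: the new constraint.* Let $Z_0$ be the image of $Z$ in $B$. Take a 3-connected cubic graph with $2r(a+3)^3+4$ vertices. The branch sets avoiding $Z_0$ contain a subdivision $K$ of it whose vertices of degree three lie in distinct branch sets. Let $T$ be the set of these vertices.

By Lemma 2, some constraint $c$ has a fan to $T\setminus\{c\}$ in $B-Z_0$; if $c\in T$, take the fan in $K$. The three copies of $c$ are therefore joined to $T$ by disjoint paths in $B^+-Z$.

Suppose that adding these copies to $A$ gives a set that is not free. Take a witnessing separation $(G_1,G_2)$ with separator $S$, so that $|S|\le a+2$. The set $Q_0=V(G_1)\setminus S$ is light, and $N(Q_0)\subseteq S$. Put
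$$Q=\overline{Q_0},\qquad S'=N(Q)\cup(S\setminus N(Q_0)).$$
Then $|S'|\le a+2$, and all copies of $c$ lie in $Q\cup S'$. By (1), at most two vertices of $S'$ are outside $Z$.

One of the three paths therefore avoids $S'$ and stays in $Q$, so $Q$ meets $T$. At most two vertices of $K$ lie in $S'$, so 3-connectivity gives $T\setminus S'\subseteq Q$. Some vertex of $T$ lies in a branch set avoiding $S'$. That branch set is contained in $Q$, a contradiction.

*Step 3: linking.* Identify the $h$ chosen constraints with the vertices of $\Gamma$. Pair their copies according to the edges of $\Gamma$, leaving unused copies as singletons. Fact 3 gives disjoint paths for these pairs in $B^+$, whose interiors avoid all $3h$ copies.

The image $B'$ of these paths in $B$ is thin. Replacing every constraint of $B'$ by three mutually adjacent copies gives a graph with a $\Gamma$ minor. Hence $3(\operatorname{tw}(B')+1)\ge\operatorname{tw}(\Gamma)+1\ge3g+3$. ∎

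**Lemma 4.** *If $B$ has no $K_t$ minor and its treewidth exceeds a suitable polynomial in $r,g,t$, then $B$ has a thin subgraph of treewidth at least $g$.*

*Proof.* Facts 1 and 2 give a set $Z$ of $O(t^{24})$ vertices and a flat wall $W$ in $B-Z$, of any prescribed polynomial size. Give each original wall vertex its column and row as coordinates. Give each subdividing vertex the coordinates of an end of its edge. Distances below are between coordinates, in the maximum norm.

*Jumps are short.* Suppose a $W$-path in $B-Z$ joins $u$ to $v$, where $u$ is at distance at least $20$ from the outer cycle. We claim that $u$ and $v$ are at distance at most $10$.

Otherwise, a horizontal or vertical path of $W$ at distance five from $u$ passes strictly between them. It extends along the outer cycle in two ways to a path between opposite corners, and one extension avoids $v$. On the two sides of this extension, $W$ connects $u$ and $v$ to the other two corners. Together with the $W$-path, this contradicts flatness.

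*A local fan.* Put $\ell=r|Z|+10$. Fix a centre at distance at least $\ell+300$ from the outer cycle, and let $W[d]$ be the part of $W$ within distance $d$ of it. Let $U$ consist of $W[\ell+200]$ and all $W$-paths of $B-Z$ with both ends in it.

Let $T$ be the set of vertices of degree three in $W$. Let $T_0$ consist of the two ends of the central horizontal path of $W[\ell+200]$ and one chosen end of its central vertical path. Every vertex of $T$ in $W[\ell+110]$ has a fan to $T_0$ inside $W[\ell+200]$.

We claim that some constraint has a fan to $T_0$ in $U$. Apply Lemma 2 to the union of the bricks in $W[\ell]$. This gives a constraint $c$ in $W[\ell]$. If $c\in T$, we are done. Otherwise $c$ has a fan to $T$ in $B-Z$.

Suppose a set $S\not\ni c$ of at most two vertices separates $c$ from $T_0$ in $U$. Then $c$ cannot reach any vertex of $T\cap W[\ell+110]$ in $U-S$. One path of its fan to $T$ avoids $S$, so this path must visit $W$ outside $W[\ell+100]$.

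Since jumps are short, an initial part of the path lies in $U$ and visits three vertices of $W[\ell+100]$ at pairwise distance greater than $10$. They lie on three disjoint subdivided edges. One of these edges avoids $S$ and leads to $T\cap W[\ell+110]$, a contradiction. This proves the claim.

*Assembly.* Choose a $2g\times g$ array of centres with spacing $2\ell+1000$. Their graphs $U$ are disjoint, since an intersection would give a long jump. In each, take a fan from a constraint pointing left, right, and alternately up or down. Join the fans along the horizontal and vertical paths of $W$. The result contains a $g$-wall whose vertices of degree three are all constraints. ∎

*Proof of Theorem 1.* Write $\omega=\omega(\Delta)$ and put $g=\omega+2$. Suppose some $B(D)$ has a thin subgraph of treewidth at least $g$. Delete its variables of degree at most one, regard the others as edges, and remove parallel edges and isolated vertices. Since $g\ge3$, the treewidth is unchanged. The resulting graph fits $\Delta$, because $\Delta$ is closed under subsets. This contradicts $g>\omega$.

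Lemmas 3 and 4 therefore bound every $\operatorname{tw}(B(D))$ by a polynomial in $\omega$. Lemma 1 gives the upper bound.

For the lower bound, we may assume $\omega>r$. By Fact 1, some connected graph $G$ fitting $\Delta$ has an $N\times N$ grid minor with $N=\Omega(\omega^\gamma)$. Let $r\le k<N/2$. Assume $\delta(v)\equiv\chi(v)$ for all $v$, where $\sum_v\chi(v)=1$. These assumptions are inconsistent.

Call a vertex set $U$ *small* if $|\delta(U)|\le k$ and $U$ avoids the giant of $G-\delta(U)$. We claim that propagation on $\phi_\Delta$ and the table of length $k$ derives only equations
$$\delta(U)\equiv\textstyle\sum_{v\in U}\chi(v)\quad\text{with $U$ small.}$$
The assumptions have this form. A propagation step adds such equations for sets $U_i$ whose cuts together contain at most $2k<N$ edges. All $U_i$ avoid the giant left by deleting these edges, so their symmetric difference is small too.

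Since $G$ is connected, a small set is determined by its cut. Thus no alias receives two values, and no conflict is derived. Hence $k(\Delta)\ge N/2$. ∎

### 7.3 Proof of Theorem 2

The proof adapts the removal of sparse pieces from [5], the density-restoring step of [17], the canonical decision trees of switching lemmas [18], and the width game of [19].

*Blocks.* Let $g$ be large. For $1\le i,j\le g$, take the segments
$$h_{ij}=[4i-1,4i+6]\times\{4j+(i\bmod2)\},\qquad v_{ij}=\{4i+(j\bmod2)\}\times[4j-1,4j+6].$$
These form a set $\mathcal B$ of $\nu=2g^2$ *blocks*. Parallel blocks are disjoint. The block $h_{ij}$ crosses $v_{i'j'}$ exactly when $i'\in\{i,i+1\}$ and $j\in\{j',j'+1\}$.

Let $H$ be the crossing graph on $\mathcal B$. It is connected and has maximum degree four. Fixing $j$ or $i$ gives $g$ rows and $g$ columns in the sense of Section 7.1.

Put $m=g^{19}$ and $\kappa=2^{291}\nu$. Let $q$ be the least even integer with $2^q\ge2^{\nu+1}(m+1)^\nu$. Since $q=O(g^2\log g)$, for large $g$ we have
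$$(64q/m)^{1/4}\le1/(4\nu\kappa).\tag{2}$$

*Lanes.* Let $M=2m+2$. The $i$th *lane* of a block $[\alpha,\beta]\times\{\gamma\}$ is the grid path $[M\alpha,M\beta]\times\{M\gamma+2i\}$, for $1\le i\le m$. Lanes of vertical blocks are defined symmetrically. All lanes lie in any grid of side at least $M(4g+7)=O(g^{20})$. Fix such a grid, with edge set $E$.

Let $E(b,i)$ be the set of edges with an end on lane $i$ of block $b$. The sets belonging to two distinct lanes are disjoint unless their blocks cross. If the blocks cross, the lanes share one interior vertex.

A *pointer vector* $p\in[m]^{\mathcal B}$ selects a lane in each block. Put $E_p(I)=\bigcup_{b\in I}E(b,p_b)$, and let $o_b$ be the first vertex of the selected lane of $b$.

For an edge $bb'$ of $H$, follow the two selected lanes from $o_b$ through their crossing to $o_{b'}$. For $\tau\in\{0,1\}^{E(H)}$, let $f_p(\tau)\in\{0,1\}^E$ be the sum modulo two of these paths over the edges with $\tau=1$.

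Let $I^+$ be the set of blocks within distance two of $I$ in $H$. Let $Q(I)$ be the set of edges of $H$ with an end in $I$ or adjacent to $I$. Then $|I^+|\le17|I|$ and $|Q(I)|\le16|I|$. We have two locality properties:

- **L1.** If $\tau$ vanishes on $Q(I)$, then $f_p(\tau)$ vanishes on $E_p(I)$.
- **L2.** If $\tau$ vanishes outside $Q(I)$, then $f_p(\tau)$ depends only on the pointers of $I^+$.

*Cells.* For $I\subseteq\mathcal B$ and $x\in\{0,1\}^E$, define the *cell*
$$C(I,p,x)=\{y\in\{0,1\}^E: y=x\text{ on }E_p(I)\}.$$
We regard $I$ and its pointers as part of the cell.

Put $w=\lfloor g/816\rfloor$. Suppose, for a contradiction, that a refuter has at most $4^{w-1}$ gates. Evaluate it on an assignment $y$ by setting to $1$ exactly the inputs whose equations $y$ satisfies. For $\Omega\subseteq\{0,1\}^E$, let $\Omega_u$ be the set of $y\in\Omega$ on which gate $u$ is $0$.

Start with $\Omega=\{0,1\}^E$. Whenever some $\Omega_u$ has density strictly between $0$ and $2^{-q}$ in a cell $C$, remove $\Omega_u\cap C$ from $\Omega$. Each pair $(u,C)$ is used at most once, and the cells form $(m+1)^\nu$ partitions of $\{0,1\}^E$. There are at most $2^\nu$ gates, so at most half of all assignments are removed.

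Now every $\Omega_u$ has density either $0$ or at least $2^{-q}$ in every cell. For a fixed gate $u$, call these cells *dead* and *live*, respectively.

**Lemma 5.** *Fix a gate $u$, a live cell $C$ on $I$, and a non-empty set $J$ of blocks disjoint from $I$. Choose the pointers of $J$ and $x\in C$ independently and uniformly. With probability at most $\kappa^{-|J|}$, the cell $C(I\cup J,p,x)$ is dead while $C(I\cup J',p,x)$ is live for every $J'\subsetneq J$.*

*Proof.* For $A\subseteq J$, let $d_A$ be the density of $\Omega_u$ in the random cell on $I\cup A$. Put
$$\varepsilon_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}d_{A'},$$
so that $d_J=\sum_{A\subseteq J}\varepsilon_A$. We first prove, for any live starting cell and any $A\ne\emptyset$, that
$$\mathbb E|\varepsilon_A|\le2d_\emptyset(4\nu\kappa)^{-|A|}.\tag{3}$$

Choose a set $A_1\subseteq A$ of $a\ge|A|/2$ parallel blocks. Then $\varepsilon_A$ is a signed sum of at most $2^a$ terms
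$$\sum_{A'\subseteq A_1}(-1)^{|A_1\setminus A'|}d_{A_0\cup A'},\qquad A_0\subseteq A\setminus A_1.\tag{4}$$
Fix $A_0$ and condition on the cell $C_0$ on $I\cup A_0$. Give $C_0$ the uniform measure. Let $\theta$ be the indicator of $\Omega_u$ on $C_0$, and let $d$ be its mean. The restrictions of $y\in C_0$ to the disjoint sets $E(b,i)$, for $b\in A_1$ and $i\in[m]$, are independent.

For $p\in[m]^{A_1}$, the term (4) equals $(P_p\theta)(x)$, where $P_p$ is the self-adjoint operator
$$P_p=\sum_{A'\subseteq A_1}(-1)^{|A_1\setminus A'|}\,\mathbb E[\,\cdot\mid y|_{E_p(A')}].$$
Put $\xi_p=P_p(\operatorname{sign}P_p\theta)$ and $\xi=\mathbb E_p\,\xi_p$. The mean absolute value of (4) is then $\langle\theta,\xi\rangle$.

We have $|\xi_p|\le2^a$, and $\xi_p$ depends only on $E_p(A_1)$. Averaging $\xi_p$ over the coordinates in any one set $E(b,p_b)$ gives zero. Hence $\xi_{p^1}\cdots\xi_{p^q}$ has mean zero if, for some $b$, a value occurs exactly once among $p^1_b,\dots,p^q_b$.

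If no value occurs exactly once among $q$ uniform samples from $[m]$, then at least $q/2$ samples repeat earlier ones. This has probability at most $2^q(q/m)^{q/2}$, independently for each $b$. Therefore
$$\|\xi\|_q\le2^a(4q/m)^{a/2}.$$
Since $d=0$ or $d\ge2^{-q}$, Hölder's inequality gives
$$\langle\theta,\xi\rangle\le d^{1-1/q}\|\xi\|_q\le2d\|\xi\|_q.$$
Averaging over $C_0$ and summing over $A_0$ gives $\mathbb E|\varepsilon_A|\le2d_\emptyset(64q/m)^{a/2}$. Now (3) follows from (2).

Suppose that the event $\mathcal M$ in the lemma has probability greater than $\kappa^{-|J|}$. Choose a maximal $J'\subseteq J$ for which some cell $C'$ on $I\cup J'$ satisfies
$$\Pr[\mathcal M\mid C']>\kappa^{-|J\setminus J'|}.$$
Then $J'\ne J$, so $C'$ is live by the definition of $\mathcal M$. Condition on $C'$, and rename $(C',I\cup J',J\setminus J')$ as $(C,I,J)$.

By maximality and Bayes' rule, conditioning on $\mathcal M$ multiplies the probability of each cell on $I\cup A$ by at most $\kappa^{|A|}$. This cell determines $\varepsilon_A$. Since $d_J=0$ on $\mathcal M$, inequality (3) gives
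$$0=\mathbb E[d_J\mid\mathcal M]\ge d_\emptyset\Bigl(1-2\sum_{\emptyset\ne A\subseteq J}(4\nu)^{-|A|}\Bigr)\ge d_\emptyset\,(3-2e^{1/4})>0,$$
a contradiction. ∎

For given $p$ and $x$, define a Boolean function of $\tau\in\{0,1\}^{E(H)}$ by
$$F_u(\tau)=1\iff C(\mathcal B,p,x+f_p(\tau))\text{ is live for }u.$$

**Lemma 6.** *Choose $p$ and $x$ uniformly. For each gate $u$, with probability at least $1-\frac43 4^{-w}$, the function $F_u$ has a decision tree of depth less than $g/3$. For the output gate, $F_u$ is identically $1$ with probability at least $2/3$.*

*Proof.* The tree maintains a set $I$, initially empty, and knows $\tau$ on $Q(I)$. By L1, it knows the cell $C(I,p,x+f_p(\tau))$. It repeats the following steps, making all choices in a fixed order.

1. If this cell is dead, output $0$.
2. If $F_u(\tau')=1$ for every $\tau'$ agreeing with $\tau$ on $Q(I)$, output $1$.
3. Otherwise choose such a $\tau'$ with $F_u(\tau')=0$. Choose a minimal $J$ disjoint from $I$ for which $C(I\cup J,p,x+f_p(\tau'))$ is dead. Replace $I$ by $I\cup J^+$ and query $Q(I)$.

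Suppose a run chooses $\tau'_1,\dots,\tau'_t$ and non-empty sets $J_1,\dots,J_t$ of total size $j$. Let $I_0=\emptyset,I_1,\dots,I_t$ be the successive values of $I$. The run makes at most $272j$ queries. Its *record* consists of:

- the sets $J_1,\dots,J_t$;
- the vector $\tau^*$ equal to $\tau$ on $Q(I_t)$ and zero elsewhere;
- the vectors $\sigma_i$ equal to $\tau+\tau'_i$ on $Q(J_i)$ and zero elsewhere.

Each $\sigma_i$ vanishes on $Q(I_{i-1})$. The number of records of total size $j$ is at most $(2\nu)^j\,2^{272j}\,2^{16j}=(\kappa/4)^j$.

Fix a record. Put $x^*=x+f_p(\tau^*)$ and $x_i=x^*+f_p(\sigma_i)$. The pair $(p,x^*)$ is uniform. If the record occurs, then by L1, $x_i$ agrees with $x+f_p(\tau'_i)$ on $E_p(I_{i-1}\cup J_i)$. So for every $i$ the following event $\mathcal M_i$ holds: $J_i$ is a minimal set for which $C(I_{i-1}\cup J_i,p,x_i)$ is dead.

By L2, the cell $C(I_i,p,x^*)$ determines $\mathcal M_1,\dots,\mathcal M_i$. Condition on $C(I_{i-1},p,x^*)$. By L1, the shift by $f_p(\sigma_i)$ preserves this cell. Thus $x_i$ is uniform in it and independent of the remaining pointers. If the cell is dead, $\mathcal M_i$ is impossible. Otherwise Lemma 5 bounds its conditional probability by $\kappa^{-|J_i|}$.

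The record therefore occurs with probability at most $\kappa^{-j}$. So some run has total size $j$ with probability at most $4^{-j}$. Summing over $j\ge w$ proves the first claim, since $272w\le g/3$.

For the output gate, $\Omega_u=\Omega$, so the cell on $\emptyset$ is live. With probability at least $1-\sum_{j\ge1}4^{-j}=2/3$, Step 3 is never reached, and the tree outputs $1$ at once. ∎

*Proof of Theorem 2.* By Lemma 6 and a union bound, we can fix $p$ and $x$ such that every $F_u$ has a decision tree of depth less than $g/3$, and the function of the output gate is identically $1$.

Let $S$ be the vertex set of the selected lanes, and fix a block $b_0$. Let $\alpha$ be the following system in the unknowns $y$:
$$y_e=x_e\quad(e\in\delta(S)),\qquad\sum_{e\in\delta(v)}y_e=\sum_{e\in\delta(v)}x_e+[v=o_{b_0}]\quad(v\in S).$$
Its equations sum to $0=1$, so the refuter accepts $\alpha$.

Call $\tau$ *critical at $b$* if its set of odd-degree vertices in $H$ is $\{b_0\}\oplus\{b\}$. In that case, every $y\in C(\mathcal B,p,x+f_p(\tau))$ satisfies all of $\alpha$ except the vertex equation at $o_b$.

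Call an assignment to a set $Q$ of fewer than $g$ edges of $H$ *safe* if it extends to some $\tau$ critical at a vertex of the giant of $H-Q$. Flipping a path moves the critical vertex anywhere in that giant. Hence restrictions of safe assignments are safe, and a safe assignment extends safely to any larger set of fewer than $g$ edges. The empty assignment is safe.

We prove by induction over the circuit:

> If gate $u$ accepts $\alpha$, then no safe assignment to fewer than $g/3$ edges forces $F_u=1$.

*Input gates.* The equation of $u$ belongs to $\alpha$. Extend the safe assignment to some $\tau$ critical at a block $b$ such that this is not the equation at $o_b$. Every assignment in the corresponding cell satisfies the equation, so $F_u(\tau)=0$.

*OR gates.* Some child $u'$ accepts $\alpha$. Since $\Omega_u\subseteq\Omega_{u'}$, we have $F_u\le F_{u'}$, and the claim follows from that for $u'$.

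*AND gates.* Both children $u',u''$ accept $\alpha$. Since $\Omega_u=\Omega_{u'}\cup\Omega_{u''}$, we have $F_u=F_{u'}\vee F_{u''}$. Suppose a safe assignment to fewer than $g/3$ edges forces $F_u=1$. Extend it safely while running the trees of both children. Fewer than $g$ edges are assigned in total, and one of the trees outputs $1$. The answers on its branch form a safe assignment to fewer than $g/3$ edges that forces this value. This contradicts the induction hypothesis.

The output gate and the empty assignment contradict the claim. Thus every refuter has more than $4^{w-1}=2^{\Omega(g)}$ gates. In a grid of side $N$ we can take $g=\Omega(N^{1/20})$. ∎

### 7.4 Proof of Theorem 3

The first lemma is the translation of [3,4].

**Lemma 7.** *A refutation encoding of size $s$ for $\phi_G$, or for $\phi_\Delta$ where $G$ fits $\Delta$, gives a refuter for $G$ with $O(s^3)$ gates.*

*Proof.* Each input equation corresponds to a literal of the encoding. For every literal and every $i\le2s$, compute whether the literal is derived within $i$ rounds. This holds if it is assumed, or if it occurs in a clause whose other literals all have their negations derived within $i-1$ rounds. Each round takes $O(s^2)$ monotone gates. Output $1$ if both literals of some variable are derived. This happens exactly for inconsistent inputs. ∎

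**Lemma 8.** *There is a constant $c>0$ such that every refuter for a graph $G$ has $2^{\Omega(\operatorname{tw}(G)^c)}$ gates.*

*Proof.* By Fact 1, $G$ has an $N\times N$ grid minor with $N=\Omega(\operatorname{tw}(G)^\gamma)$. Represent the grid vertices by disjoint rooted trees, and each grid edge by one edge between the corresponding trees. Substitute into a refuter for $G$ as follows.

- Set the input $e\equiv0$ to $1$ for every edge outside this representation.
- Set the input $\delta(v)\equiv0$ to $1$ for every non-root vertex of a tree.
- Use the inputs of the roots for the grid vertices, and those of the representing edges for the grid edges.
- Set all remaining inputs to $0$.

Every assignment to the grid edges extends uniquely to a solution of the equations that were set to $1$, by working from the leaves of each tree. In this extension, the parity at each root equals the parity at its grid vertex. After removing constants, we thus have a refuter for the grid, and Theorem 2 applies. ∎

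Theorem 3 follows from Lemmas 7 and 8. ∎

### 7.5 Proof of Theorem 4

Write $k=k(\Delta)$ and $\omega=\omega(\Delta)$. Translate $\phi_\Delta$ and the table of length $k$ directly into clauses. Unit propagation is unchanged, so this is a refutation encoding of size $n^{O(k)}$.

For the lower bound, if $\omega=r$, then $s(\Delta)\ge|\Delta|\ge2^\omega-1$. Otherwise a graph of treewidth $\omega$ fits $\Delta$, and Lemmas 7 and 8 apply. Since also $s(\Delta)\ge n\ge2$, in both cases $\log_2s(\Delta)\ge c'\omega^{c'}$ for an absolute constant $c'>0$.

Theorem 1 gives $k\le C\omega^C$. Hence $\log_2s(\Delta)\ge c\,k^c$ for an absolute constant $c>0$. Finally, if an encoding of size $s$ exists, then $k=O((\log s)^{1/c})$ and $n\le s$. The table of length $k$ therefore has size $2^{O((\log s)^{1+1/c})}$. ∎
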